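# Multiscale Linear-Quadratic Control with Multiplicative Noise: The Price of a Bounded Cost Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the realised cost of a finite-horizon linear-quadratic control problem for a slow-fast system with multiplicative noise and time-scale ratio $\epsilon$. The reduced Riccati equation assigns a tail index $\alpha>2$ to the optimally controlled fast subsystem. Suppose that $\alpha<4$, that a Kalman-type excitation condition holds, and that some linear feedback stabilises the fast subsystem in the fourth mean. The optimal cost then converges in law to a variable with finite moments of all orders, while its variance is at least $e^{c/\epsilon}$. We prove that the least increase in expected cost needed to hold the variance below a fixed level, exceeding the variance of the limit, is $\epsilon^{(\alpha-2)/(4-\alpha)+o(1)}$. A control with a single switch attains this order. Under the same constraint, every linear state feedback with deterministic gain loses at least $c/\log(1/\epsilon)$ for some unit initial state. Analogous results hold for the other moments of the cost.

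## 1. Introduction

We consider a slow process $X_1$ and a fast process $X_2$ which evolve on $[0,T]$ according to

$$
\begin{cases}
dX_1=[A_{11}X_1+A_{12}X_2+B_1u]\,dt+[C_{11}X_1+C_{12}X_2+D_1u]\,dW,\\
dX_2=\frac1\epsilon[A_{21}X_1+A_{22}X_2+B_2u]\,dt+\frac1{\sqrt\epsilon}[C_{21}X_1+C_{22}X_2+D_2u]\,dW,\\
X(0)=x=(x_1,x_2).
\end{cases}\tag{1.1}
$$

A control $u$ incurs the *realised cost*

$$
\mathcal J^\epsilon(x;u)=\frac12\int_0^T\big[\langle QX,X\rangle+\langle Ru,u\rangle\big]dt.\tag{1.2}
$$

Goldys, Tessitore, Yang and Zhou [5] minimise the expectation of (1.2). They solve a reduced differential-algebraic Riccati equation and obtain from it a linear feedback whose expected cost is within $O(\epsilon)$ of the optimum. We ask whether such a control is also reliable. Does the variance of its cost stay bounded as $\epsilon\to0$? If not, how much expected cost must be given up to bound it?

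The infinite-horizon version of the problem was treated, also in expectation, by Dragan, Mukaidani and Shi [4]. For additive noise, Pan and Başar [9] studied singular perturbations under an exponential-quadratic criterion. On a single time scale, variance and risk criteria were considered by Sain [10] and by Tsiamis et al. [13], among others.

Power-law tails caused by multiplicative noise go back to Kesten [6]. Their consequences for linear feedback are discussed by Smith and Bamieh [11] and by Chertkov [2]. Thompson, Kuske and Monahan [12] average over an uncontrolled fast process with such tails. Ding et al. [3] show that nonlinear controllers can outperform linear ones under multiplicative observation noise. The idea that optimising a mean creates power laws, which risk aversion then truncates, appears in a different model in Newman, Girvan and Farmer [8]. To our knowledge, the trade-off between the mean and the higher moments of (1.2) has not been determined.

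The answer depends on one number. Let $\alpha>2$ be the largest order, in the sense of a supremum, to which the limiting optimal feedback keeps the frozen fast subsystem moment-stable throughout $[0,T]$. If $\alpha>4$, the variance of the optimal cost converges. Now let $p>\alpha$. Assume that the noise excites all fast directions at a least stable time, and that some linear feedback makes the fast subsystem $L^p$-stable. Our main result, Theorem 7.2, states that

$$
\inf\Big\{\mathbb E\mathcal J^\epsilon(x;u)-V^\epsilon(x):\ \mathbb E\big[\mathcal J^\epsilon(x;u)^{p/2}\big]\le K\Big\}
=\Big(\frac{\epsilon^{p/2-1}}K\Big)^{\frac{\alpha-2}{p-\alpha}+o(1)}.
$$

Here $V^\epsilon$ is the value function and the infimum runs over all adapted controls. The budget $K$ must stay above an explicit sharp threshold, and it may grow subexponentially in $1/\epsilon$.

In particular, under these assumptions with $p=4$, the accuracy $O(\epsilon)$ of [5] is compatible with bounded variance when $3<\alpha<4$, although no linear state feedback achieves this on the whole unit ball. When $\alpha<3$, no control achieves it.

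Section 2 fixes the assumptions. Section 3 contains moment estimates, and Section 4 identifies the limit law of the optimal cost. Section 5 bounds the frequency of large fast excursions from below. Section 6 treats linear feedback. Section 7 proves the main result and gives two examples.

## 2. Mathematical Formulation

### 2.1. Notation

The Brownian motion $W$ is scalar, with augmented filtration $(\mathcal F_t)$. Matrices carry the operator norm, $^*$ denotes transposition, and $\|\xi\|_r=(\mathbb E|\xi|^r)^{1/r}$. We put $|y|_\epsilon^2=|y_1|^2+\epsilon|y_2|^2$. The letters $c$ and $M$ denote positive constants, independent of $\epsilon$, which may change between occurrences.

A *pair* $[a,b]$ of square matrices has the fundamental solution $d\Theta=a\Theta\,d\tau+b\Theta\,dW$, $\Theta(0)=I$. Its moment Lyapunov function (see [1]) is

$$
g(r)=\lim_{\tau\to\infty}\tau^{-1}\log\mathbb E|\Theta(\tau)|^r=\inf_{\tau>0}\tau^{-1}\log\mathbb E|\Theta(\tau)|^r,\qquad r\ge0 .
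$$

The two expressions agree by submultiplicativity. The function $g$ is convex and $g(0)=0$.

The pair is *$L^r$-stable* if $g(r)<0$. Equivalently, $\|\Theta(\ell)\|_r<1$ for some integer $\ell$, so this condition is open in $(a,b,r)$. The *tail index* of an $L^2$-stable pair is $\sup\{r:g(r)<0\}\in(2,\infty]$. By convexity, $g>0$ beyond the tail index.

A subspace is *invariant* if $a$ and $b$ preserve it. A vector is *cyclic* if it lies in no proper invariant subspace. The pair is *irreducible* if every nonzero vector is cyclic.

### 2.2. Problem Formulation

In (1.1), $X_i$ takes values in $\mathbb R^{n_i}$, $n=n_1+n_2$, and the coefficients are constant. Admissible controls are predictable, square-integrable and $\mathbb R^k$-valued. The value function and the *regret* are

$$
V^\epsilon(x)=\inf_u\mathbb E\mathcal J^\epsilon(x;u),\qquad \mathcal R^\epsilon(x;u)=\mathbb E\mathcal J^\epsilon(x;u)-V^\epsilon(x).
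$$

The following assumption, taken from [5], is in force throughout.

**Assumption 2.1.** The matrices $Q$ and $R$ are positive definite, and $[A_{22},C_{22}]$ is $L^2$-stable.

A *gain* is a deterministic function $F=(F_1,F_2)\in L^2([0,T];\mathbb R^{k\times n})$, which we identify with the feedback $u=FX$. A family of gains $F^\epsilon$ is *regular with limit* $F^0$ if it is uniformly bounded for small $\epsilon$, $F^0$ is continuous, and

$$
\lim_{\ell\to\infty}\limsup_{\epsilon\to0}\sup_{t\le T-\ell\epsilon}|F^\epsilon(t)-F^0(t)|=0.
$$

Let $A,B,C,D$ be the unscaled block matrices in (1.1). The reduced system of [5] is

$$
\begin{gathered}
\operatorname{diag}\big(\tfrac{d}{dt}\bar P_{11},0\big)+A^*Z+Z^*A+C^*\Pi C+Q=\bar F^*(R+D^*\Pi D)\bar F,\qquad \bar P_{11}(T)=0,\\
Z=\begin{pmatrix}\bar P_{11}&0\\ \bar P_{12}^*&\bar P_{22}\end{pmatrix},\quad \Pi=\operatorname{diag}(\bar P_{11},\bar P_{22}),\quad \bar F=-(R+D^*\Pi D)^{-1}(B^*Z+D^*\Pi C).
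\end{gathered}\tag{2.1}
$$

We write $\mathsf A_{ij}(t)=A_{ij}+B_i\bar F_j(t)$ and $\mathsf C_{ij}(t)=C_{ij}+D_i\bar F_j(t)$.

**Theorem 2.2** ([5], Theorem 2.4 and Sections 5 and 6). *System (2.1) has a continuous solution with $\bar P_{11}\ge0$ and $\bar P_{22}>0$, and $[\mathsf A_{22}(t),\mathsf C_{22}(t)]$ is $L^2$-stable for every $t$. The optimal control is $\hat u=\hat F^\epsilon\hat X$, where $\hat F^\epsilon$ is regular with limit $\bar F$.*

We use only this qualitative consequence of Tikhonov's theorem, and none of the rates stated in [5]. The approximately optimal control of [5] is the feedback $\bar F$.

The optimal pair $(\hat X,\hat u)$ is the point of least norm in an affine subspace. Hence

$$
\mathcal R^\epsilon(x;u)=\frac12\mathbb E\int_0^T\big[\langle Q(X-\hat X),X-\hat X\rangle+\langle R(u-\hat u),u-\hat u\rangle\big]dt.\tag{2.2}
$$

Let $\hat{\mathcal J}^\epsilon=\mathcal J^\epsilon(x;\hat u)$. The triangle inequality, applied pathwise, gives

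$$
\mathbb E\Big(\sqrt{\mathcal J^\epsilon(x;u)}-\sqrt{\hat{\mathcal J}^\epsilon}\Big)^2\le\mathcal R^\epsilon(x;u).\tag{2.3}
$$

Let $\Phi_t$ and $\alpha(t)$ be the fundamental solution and the tail index of $[\mathsf A_{22}(t),\mathsf C_{22}(t)]$. Since $\alpha(\cdot)$ is lower semicontinuous,

$$
\alpha:=\min_{0\le t\le T}\alpha(t)>2.
$$

The matrix $\mathsf A_{22}(t)$ is Hurwitz, so we may define

$$
H=-\mathsf A_{22}^{-1}\mathsf A_{21},\qquad G=\mathsf C_{21}+\mathsf C_{22}H,\qquad e_t(y_1)=(y_1,H(t)y_1).
$$

Let $\Psi$ solve $\dot\Psi=(\mathsf A_{11}+\mathsf A_{12}H)\Psi$ with $\Psi(0)=I$. For an exponent $p>2$ and the initial state $x$, we shall use the following conditions.

**Assumption 2.3.**

1. $\alpha<p$.
2. There is a time $t_*$ with $\alpha(t_*)=\alpha$ such that $G(t_*)\Psi(t_*)x_1$ is cyclic for $[\mathsf A_{22}(t_*),\mathsf C_{22}(t_*)]$.
3. There is a matrix $S$ such that $[A_{22}+B_2S,C_{22}+D_2S]$ is $L^p$-stable.

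**Remark 2.4.** Condition (2) says that the noise reaches every fast direction at time $t_*$. For $n_2=1$ it only asks that $G(t_*)\Psi(t_*)x_1\ne0$. If it holds for one $x_1$, then it holds for almost every $x_1$. Condition (3) holds with $S=0$ whenever $C_{22}=0$.

## 3. Moment estimates for the closed loop

Let $U_F(t,s)$ be the transition matrix of (1.1) under a gain $F$. It is independent of $\mathcal F_s$. For a constant gain $F^0$, the *frozen system* is

$$
d\xi_1=0,\qquad d\xi_2=[(A_{21},A_{22})+B_2F^0]\xi\,d\tau+[(C_{21},C_{22})+D_2F^0]\xi\,dW .
$$

We write $\Xi$ for its fundamental solution, and $\Xi_t$ when $F^0=\bar F(t)$.

**Lemma 3.1.** *Fix $r\ge2$ and $\ell,\Lambda>0$. Suppose that $|F^0|\le\Lambda$ and $d^2:=\epsilon^{-1}\int_s^{s+\ell\epsilon}|F-F^0|^2dt\le\Lambda$. If $\Xi$ is driven by $\epsilon^{-1/2}(W(s+\epsilon\tau)-W(s))$, then*

$$
\Big\|\sup_{\tau\le\ell}|U_F(s+\epsilon\tau,s)-\Xi(\tau)|\Big\|_r\le M(d+\sqrt\epsilon).
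$$

*Proof.* In the time variable $\tau$, both equations have deterministic coefficients that are bounded in $L^2(0,\ell)$. These coefficients differ by at most $M(d+\sqrt\epsilon)$ in that norm. Apply the Burkholder–Davis–Gundy (BDG), Minkowski and Gronwall inequalities. ∎

In the rest of this section, $F^\epsilon$ is regular with limit $F^0$. We assume that $[A_{22}+B_2F^0_2(t),C_{22}+D_2F^0_2(t)]$ is $L^r$-stable for every $t$, where $r\ge2$. The process $X$ is the closed-loop state started from $X(s)=y$, and $\epsilon$ is small. All constants are independent of $s$ and $y$.

**Lemma 3.2.** *For $s\le t\le T$,*

$$
\|X_1(t)\|_r\le M|y|_\epsilon,\qquad \|X_2(t)\|_r\le M|y|_\epsilon+Me^{-c(t-s)/\epsilon}|y_2|.
$$

*Proof.* By compactness and submultiplicativity, there is an $\ell$ at which the fundamental solutions of all the fast pairs have $L^r$-norm at most $1/4$. By Lemma 3.1, there is then an $\ell'$ such that

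$$
\|X_2(t+\ell\epsilon)\|_r\le\tfrac12\|X_2(t)\|_r+M\|X_1(t)\|_r\qquad\text{if } t+\ell\epsilon\le T-\ell'\epsilon.
$$

Over any time interval of length at most $(\ell+\ell')\epsilon$, the norm $\|X\|_r$ grows by a bounded factor. With $b(t)=\sup_{[s,t]}\|X_1\|_r$, iteration gives

$$
\|X_2(t)\|_r\le Me^{-c(t-s)/\epsilon}|y_2|+Mb(t).
$$

The BDG inequality for the slow equation now yields

$$
b(t)^2\le M|y_1|^2+M\int_s^t\|X\|_r^2\le M|y|_\epsilon^2+M\int_s^tb^2 .
$$

Gronwall's inequality finishes the proof. ∎

The next estimate is of Rosenthal type. It uses only $L^2$-stability.

**Lemma 3.3.** *Let $\mathcal N(t)=|X(t)|_\epsilon^2+\int_s^t|X|^2$. For every $m\ge2$ and every stopping time $\sigma\in[s,T]$,*

$$
\mathbb E\,\mathcal N(\sigma)^{m/2}\le M|y|_\epsilon^m+M\epsilon^{m/2-1}\,\mathbb E\int_s^\sigma|X_2|^m dt.
$$

*Proof.* Put $a=A_{22}+B_2F_2^\epsilon$ and $b=C_{22}+D_2F^\epsilon_2$, and solve

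$$
\epsilon\dot\Gamma+a^*\Gamma+\Gamma a+b^*\Gamma b+I=0,\qquad\Gamma(T)=I.
$$

Let $Y$ solve the closed-loop fast equation with $X_1\equiv0$ and $Y(t)=v$. Then

$$
\langle\Gamma(t)v,v\rangle=\mathbb E|Y(T)|^2+\epsilon^{-1}\int_t^T\mathbb E|Y|^2.
$$

Lemma 3.2, applied with zero slow coefficients, gives $\Gamma\le MI$. The bound $|\mathbb EY(t')|\ge e^{-M(t'-t)/\epsilon}|v|$ gives $\Gamma\ge cI$.

We may assume $y\ne0$. For $\lambda\ge1$ define the positive process

$$
\mathcal Z=|X_1|^2+\lambda\epsilon\langle\Gamma X_2,X_2\rangle+\int_s^t|X|^2.
$$

By Itô's formula, $d\mathcal Z=\mu\,dt+\nu\,dW$, where

$$
\mu\le M\lambda|X_1|^2+(M-\lambda/2)|X_2|^2,\qquad \frac{\nu^2}{\mathcal Z}\le M|X|^2\Big(1+\frac{\lambda^2\epsilon|X_2|^2}{\mathcal Z}\Big),
$$

and $M$ does not depend on $\lambda$. The drift of $\mathcal Z^{m/2}$ is

$$
\frac m2\mathcal Z^{m/2-1}\Big(\mu+\frac{m-2}4\,\frac{\nu^2}{\mathcal Z}\Big).
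$$

Fix $\lambda$ large in terms of $m$. Where $\lambda^2\epsilon|X_2|^2\le\mathcal Z$, the total coefficient of $|X_2|^2$ is negative, so the drift is at most $M\mathcal Z^{m/2}$. Elsewhere, $|X_1|^2\le\mathcal Z\le\lambda^2\epsilon|X_2|^2$ and $\mathcal Z\ge c\epsilon|X_2|^2$, so the drift is at most $M\epsilon^{m/2-1}|X_2|^m$.

All moments are finite for fixed $\epsilon$. Stop at $t\wedge\sigma$, take expectations and apply Gronwall's inequality. The claim follows because $\mathcal Z$ and $\mathcal N$ are comparable. ∎

**Corollary 3.4.** $\ \mathbb E\big(\int_s^T|X|^2dt\big)^{r/2}\le M|y|_\epsilon^r$.

*Proof.* Take $m=r$ and $\sigma=T$ in Lemma 3.3, and use Lemma 3.2. ∎

## 4. Convergence in law of the realised cost

The frozen solution has the form $\Xi_t(\tau)y=e_t(y_1)+(0,Y(\tau))$, where

$$
dY=\mathsf A_{22}Y\,d\tau+(\mathsf C_{22}Y+Gy_1)\,dW,\qquad Y(0)=y_2-Hy_1.\tag{4.1}
$$

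As $\tau\to\infty$, uniformly in $t$ and $|y|\le1$, its mean tends to $e_t(y_1)$. Its second moment tends, with the same uniformity, to

$$
\Sigma_t(y_1)=e_t(y_1)e_t(y_1)^*+\operatorname{diag}\Big(0,\int_0^\infty\mathbb E\big[\Phi_t(\tau)Gy_1y_1^*G^*\Phi_t(\tau)^*\big]d\tau\Big).
$$

Let $\mathsf C_1=(\mathsf C_{11},\mathsf C_{12})$. The matrix $\mathsf C_1\Sigma_t(y_1)\mathsf C_1^*$ is an integral of terms $Ey_1y_1^*E^*$ over $n_1\times n_1$ matrices $E$. Taking the square root of the Gram matrix of their entries, we can write it as $\sum_{j\le n_1^2}\sigma_j(t)y_1y_1^*\sigma_j(t)^*$ with continuous $\sigma_j$. For independent Brownian motions $W_j$, define

$$
d\bar X=(\mathsf A_{11}+\mathsf A_{12}H)\bar X\,dt+\sum_j\sigma_j\bar X\,dW_j,\qquad \bar X(0)=x_1,
$$

$$
\bar{\mathcal J}=\frac12\int_0^T\operatorname{tr}\big[(Q+\bar F^*R\bar F)\Sigma_t(\bar X(t))\big]dt .
$$

The equation for $\bar X$ is linear, so $\bar{\mathcal J}$ has finite moments of all orders. The following is Khasminskii's averaging principle [7], proved with the few moments available here.

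**Theorem 4.1.** *Let $F^\epsilon$ be regular with limit $\bar F$, and let $X$ be the closed-loop state. Then $\mathcal J^\epsilon(x;F^\epsilon)\to\bar{\mathcal J}$ in law, with convergence of all positive moments of order less than $\alpha/2$. Moreover, $\mathbb EX(t)\to e_t(\Psi(t)x_1)$ locally uniformly on $(0,T)$.*

*Proof.* Fix $2<r<\min(\alpha,4)$. Lemma 3.2 and BDG give $\|X(t)\|_r\le M$ and $\|X_1(t)-X_1(s)\|_r\le M|t-s|^{1/2}$. Thus $X_1$ is tight in $C([0,T])$.

We claim that, for every $t$ and every continuous function $\varphi$,

$$
\int_0^t\varphi\,[XX^*-\Sigma_s(X_1)]\,ds\to0,\qquad\int_0^t\varphi\,[X-e_s(X_1)]\,ds\to0\qquad\text{in }L^1.\tag{4.2}
$$

Divide $[0,t]$ into intervals of length $\ell\epsilon$ with left endpoints $s_j$. Let $\Delta_j$ be the contribution of the $j$th interval to either integral. The last incomplete interval and the terminal layer contribute $o(1)$.

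For the other intervals, fix $\eta>0$. Lemma 3.1, the convergence of the frozen moments and the bound on the increments of $X_1$ give

$$
\mathbb E\big|\mathbb E[\Delta_j\mid\mathcal F_{s_j}]\big|\le\eta\ell\epsilon,
$$

provided that $\ell$ is large and then $\epsilon$ is small. Also $\|\Delta_j\|_{r/2}\le M\ell\epsilon$. Since $1<r/2<2$, Burkholder's inequality gives

$$
\mathbb E\Big|\sum_j\big(\Delta_j-\mathbb E[\Delta_j\mid\mathcal F_{s_j}]\big)\Big|^{r/2}\le M(\ell\epsilon)^{r/2-1}\to0.
$$

This proves (4.2).

Consider the drift integral of $X_1$, its quadratic variation and the cost. By (4.2) and $\int|F^\epsilon-\bar F|\to0$, each differs by $o(1)$ in $L^1$ from the corresponding averaged functional of $X_1$. These functionals are continuous, and $r>2$ provides uniform integrability. Every limit point of $X_1$ therefore solves the martingale problem for $\bar X$, which is well posed. Hence the cost converges in law, and Corollary 3.4 gives convergence of the moments.

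Finally, $\mathbb EX_1\to\mathbb E\bar X=\Psi x_1$ uniformly, by equicontinuity. Lemma 3.1 on $[t-\ell\epsilon,t]$, with $\ell$ large, shows that $\mathbb EX(t)-e_t(\mathbb EX_1(t))\to0$ locally uniformly on $(0,T)$. ∎

## 5. Large excursions of the fast process

In this section Assumption 2.3-(1),(2) holds and $\beta>\alpha$ is fixed. We put $\Xi=\Xi_{t_*}$ and $e_*=e_{t_*}(\Psi(t_*)x_1)$.

**Lemma 5.1.** *Let $\Theta$ be the fundamental solution of a pair $[a,b]$, and let $\mathcal V$ be the smallest invariant subspace containing $y\neq0$. Then the matrix $\int_0^1\mathbb E[\Theta(s)yy^*\Theta(s)^*]ds$ has range $\mathcal V$, and*

$$
\|\Theta(\tau)y\|_\beta\ge c\,\big\|\Theta(\tau)|_{\mathcal V}\big\|_\beta,\qquad\tau\ge0.
$$

*If the pair is irreducible, then $\|\Theta(\tau)y\|_\beta\ge c|y|e^{g(\beta)\tau/\beta}$ uniformly in $y$.*

*Proof.* The range is contained in $\mathcal V$. The kernel consists of those $\zeta$ for which $\langle\zeta,\Theta(\cdot)y\rangle$ vanishes on $[0,1]$. By uniqueness of the semimartingale decomposition, the kernel is preserved by $a^*$ and $b^*$. It is also orthogonal to $y$, so the range contains $\mathcal V$.

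Let $\Theta'$ be an independent copy of $\Theta$. Conditioning on $\Theta'$ and using Jensen's inequality, we get

$$
M\,\mathbb E|\Theta(\tau)y|^\beta\ge\int_0^1\mathbb E|\Theta(\tau+s)y|^\beta ds=\int_0^1\mathbb E|\Theta'(\tau)\Theta(s)y|^\beta ds\ge c\,\mathbb E\big|\Theta'(\tau)|_{\mathcal V}\big|^\beta .
$$

In the irreducible case, $c$ is uniform on the unit sphere by compactness. ∎

We next construct an expanding cone, as in hyperbolic dynamics. Here the expansion holds in the $\beta$th mean.

**Lemma 5.2.** *There are $\ell>0$, $c_0\in(0,1)$ and a Lipschitz function $\phi\ge0$ on $\mathbb R^n$, positively homogeneous of degree one, with the following properties.*

1. *If a random matrix $U$ satisfies $\|U-\Xi(\ell)\|_{2\beta}\le c_0$, then $\|\phi(Uy)\wedge L\|_\beta\ge2\phi(y)$ whenever $0<L\le\infty$ and $|y|\le c_0L$.*
2. *For every $\Lambda$ there are $j_0\in\mathbb N$ and $c_1>0$ such that $\mathbb E[\phi(U\xi)\wedge1]\ge c_1$ whenever $U$ and $\xi$ are independent and*
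$$\|\xi\|_2\le\Lambda,\qquad|\mathbb E\xi-e_*|\le c_0,\qquad\|U-\Xi(j_0\ell)\|_2\le c_1.$$
3. *If $[\mathsf A_{22}(t_*),\mathsf C_{22}(t_*)]$ is irreducible, then $|y|\le M(\phi(y)+|y_1|)$.*

*Proof.* Choose a maximal chain of invariant subspaces of the frozen system that passes through $\{0\}\times\mathbb R^{n_2}$. In adapted coordinates, $\Xi$ is block triangular. Its diagonal part $\Theta$ consists of fundamental solutions $\Theta_i$ of irreducible pairs, and the slow blocks equal $1$.

For fixed $\ell$, rescaling the groups of coordinates by successive powers of a scalar leaves $\Theta(\ell)$ unchanged. It makes the off-diagonal part of $\Xi(\ell)$ as small as we wish in $L^\beta$.

Put

$$
\rho_i=\lim_{\tau\to\infty}\|\Theta_i(\tau)\|_\beta^{1/\tau},\qquad\rho=\lim_{\tau\to\infty}\|\Phi_{t_*}(\tau)\|_\beta^{1/\tau}>1.
$$

Clearly $\rho_i\le\rho$. Rescaling and submultiplicativity give $\rho^\ell\le\|\Theta(\ell)\|_\beta$ for every $\ell$. Hence $\max_i\rho_i=\rho$.

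Let $y^+$ collect the coordinates in the blocks with $\rho_i=\rho$, and let $y^-$ collect the others. Choose $\rho_-<\rho$ larger than all the other $\rho_i$. By Lemma 5.1, for large $\ell$ and some $c\le1$,

$$
\|(\Theta(\ell)y)^+\|_\beta\ge c\rho^\ell|y^+|,\qquad\|(\Theta(\ell)y)^-\|_\beta\le\rho_-^\ell|y^-|.
$$

Fix such an $\ell$ with $c\rho^\ell\ge\rho_-^\ell+8$. Then rescale, and choose $c_0$, so that every $U$ as in (1) satisfies

$$
\big\|((U-\Theta(\ell))y)^\pm\big\|_\beta\le|y^+|+|y^-|.\tag{5.1}
$$

Define $\phi(y)=\max(|y^+|-|y^-|,0)$. In the irreducible case, $y^+$ and $y^-$ are linear coordinates for $y_2$ and $y_1$. This proves (3).

For (1), we may assume $|y^+|>|y^-|$. Then

$$
\|\phi(Uy)\|_\beta\ge\|(Uy)^+\|_\beta-\|(Uy)^-\|_\beta\ge(c\rho^\ell-\rho_-^\ell-4)|y^+|\ge4|y^+|.
$$

Since $v-v\wedge L\le v^2/L$ for $v\ge0$, truncation at $L$ loses at most $M|y|^2/L$. After decreasing $c_0$, this loss is at most $2|y^+|$. This proves (1).

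For (2), consider the linear subspace

$$
\mathcal S=\Big\{y:\limsup_{j\to\infty}\|\Xi(j\ell)y\|_\beta^{1/j}<\rho^\ell\Big\}.
$$

The frozen diffusion matrix maps $e_*$ to $(0,G(t_*)\Psi(t_*)x_1)$. By Assumption 2.3-(2), the invariant subspace generated by $e_*$ therefore contains $\{0\}\times\mathbb R^{n_2}$. Lemma 5.1 gives $e_*\notin\mathcal S$.

Suppose that $\xi_j=\Xi(j\ell)y$ satisfies $\phi(\xi_j)=0$ almost surely for all $j$. Then $|\xi_j^+|\le|\xi_j^-|$, and (5.1) yields $\|\xi_{j+1}^-\|_\beta\le(\rho_-^\ell+2)\|\xi_j^-\|_\beta$. Thus $y\in\mathcal S$. It follows that the open sets

$$
O_j=\{y:\mathbb E[\phi(\Xi(j\ell)y)\wedge1]>0\}
$$

cover the complement of $\mathcal S$. By (1), they increase with $j$.

Take a linear functional $f$ that vanishes on $\mathcal S$ and has $f(e_*)=1$. Decrease $c_0$ so that $\mathbb Ef(\xi)\ge1/2$. By the Cauchy–Schwarz and Chebyshev inequalities, $\xi$ lies with probability at least $c$ in a compact set $\{|y|\le M,\ f(y)\ge1/4\}$. Both constants are uniform for given $\Lambda$. This compact set lies in some $O_{j_0}$, so (2) holds for $U=\Xi(j_0\ell)$. It holds for nearby $U$ because $\phi$ is Lipschitz. ∎

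Let $F^\epsilon$ be regular with limit $\bar F$. Choose $\Lambda$ so that its state has $L^2$-norm at most $\Lambda-1$, and take $j_0,c_1$ from Lemma 5.2. For a compact interval $I\subset(0,T)$ of positive length, put

$$
t_i=\min I+i\ell\epsilon,\qquad0\le i\le N:=\lfloor|I|/(\ell\epsilon)\rfloor .
$$

For an arbitrary gain $F$ with state $X$, call the window $[t_i,t_{i+1}]$ *good* if

$$
\epsilon^{-1}\int_{t_i}^{t_{i+1}}|F-\bar F(t_*)|^2dt\le d^2,\qquad|\mathbb EX(t_i)-e_*|\le d,\qquad\|X(t_i)\|_2\le\Lambda.\tag{5.2}
$$

By Lemma 3.1, we can fix $d>0$ so that the following statements hold for small $\epsilon$.

- **(G1)** On a good window, Lemma 5.2-(1) applies to $U_F(t_{i+1},t_i)$.
- **(G2)** If the windows $i,\dots,i+j_0-1$ are good, then $\mathbb E[\phi(X(t_{i+j_0}))\wedge1]\ge c_1$.
- **(G3)** The cost $\mathcal J_i$ incurred on a good window satisfies $\mathbb P(\mathcal J_i\ge c_2\epsilon|X(t_i)|^2\mid\mathcal F_{t_i})\ge1/2$, for some fixed $c_2\in(0,1)$.

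For (G3), choose $\tau_0\le\ell$ so small that $\sup_{\tau\le\tau_0}|U_F(t_i+\epsilon\tau,t_i)-I|\le1/2$ with probability at least $1/2$, and use $Q>0$.

We take $I$ sufficiently close to $t_*$. By Theorem 4.1, every window then satisfies (5.2) for $F^\epsilon$ and small $\epsilon$, even with $d/2$ in place of $d$.

**Theorem 5.3.** *Suppose that Assumption 2.3-(1),(2) holds. Let $F^\epsilon$ be regular with limit $\bar F$, and put $\mathcal J=\mathcal J^\epsilon(x;F^\epsilon)$. For each $\beta>\alpha$ there is $c>0$ such that, for small $\epsilon$,*

$$
\mathbb E[\mathcal J;\ \mathcal J>\epsilon L^2]\ge cL^{2-\beta},\qquad1\le L\le e^{c/\epsilon}.\tag{5.3}
$$

*In particular, $\mathbb E\mathcal J^{p/2}\ge e^{c'/\epsilon}$ for some $c'>0$ and small $\epsilon$. This applies both to the optimal control and to the feedback $\bar F$.*

*Proof.* Put $L'=L/(c_0\sqrt{c_2})\ge1$, and define

$$
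f_i=\mathbb E\big(\phi(X(t_i))\wedge L'\big)^\beta,\qquad\pi_i=\mathbb P(|X(t_i)|>c_0L').
$$

By (G1) and independence, $f_{i+1}\ge2(f_i-L'^\beta\pi_i)$. By (G2), $f_i\ge c_1^\beta$ for $i\ge j_0$. Since $f_N\le L'^\beta$, iteration gives

$$
c_1^\beta L'^{-\beta}\le\sum_{j=i}^{N-1}2^{i-j}\pi_j+2^{i-N},\qquad i\ge j_0.
$$

Sum this over $j_0\le i\le N/2$. In the stated range of $L$ we have $L'^\beta\le2^{N/2}$, so the terms $2^{i-N}$ can be absorbed into the left side. We obtain $\sum_{j<N}\pi_j\ge c\epsilon^{-1}L^{-\beta}$. By (G3),

$$
\mathbb E[\mathcal J;\mathcal J>\epsilon L^2]\ge\sum_{j<N}\mathbb E[\mathcal J_j;\mathcal J_j>\epsilon L^2]\ge\tfrac12\epsilon L^2\sum_{j<N}\pi_j\ge cL^{2-\beta}.
$$

Consequently $\mathbb E\mathcal J^{p/2}\ge c\epsilon^{p/2-1}L^{p-\beta}$. Take $\beta<p$ and $L=e^{c/\epsilon}$. ∎

## 6. Limitations of linear feedback

We now allow arbitrary gains, which may depend on $\epsilon$ and vary on the fast time scale. We measure a gain by its worst regret on the unit ball,

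$$
\delta^\epsilon(F)=\sup_{|y|\le1}\mathcal R^\epsilon(y;F).
$$

**Theorem 6.1.** *Suppose that Assumption 2.3-(1),(2) holds.*

1. *There is $c>0$ such that, for small $\epsilon$, every gain with $\delta^\epsilon(F)\le c$ satisfies*
$$
\mathbb E\big[\mathcal J^\epsilon(x;F)^{p/2}\big]\ge c\,\epsilon^{p/2}\exp\Big(\frac c{\delta^\epsilon(F)+\epsilon}\Big).
$$
*Hence any bound on this moment by a fixed power of $1/\epsilon$ forces $\delta^\epsilon(F)\ge c'/\log(1/\epsilon)$.*

2. *Suppose also that $[\mathsf A_{22}(t_*),\mathsf C_{22}(t_*)]$ is irreducible. For all $K$ and $K'$ there is $c>0$ such that, for small $\epsilon$, the bounds $\sup_t|F(t)|\le K'$ and $\mathbb E[\mathcal J^\epsilon(x;F)^{p/2}]\le K$ imply $\delta^\epsilon(F)\ge c$.*

*Proof.* We use the construction of Section 5 with $\beta=p$ and $F^\epsilon=\hat F^\epsilon$. Write $\delta=\delta^\epsilon(F)$, $U(t)=U_F(t,0)$ and $\hat U(t)=U_{\hat F^\epsilon}(t,0)$.

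We first show that $\hat U$ is nondegenerate on $I$. Let $\mathsf E_ty=e_t(\Psi(t)y_1)$. By (4.1), for $\zeta\in\mathbb R^n$,

$$
\mathbb E\langle\zeta,\Xi(1)\mathsf E_{t_*}y\rangle^2=\langle\zeta,\mathsf E_{t_*}y\rangle^2+\int_0^1\mathbb E\langle\zeta_2,\Phi_{t_*}(\tau)G(t_*)\Psi(t_*)y_1\rangle^2d\tau .
$$

Suppose that this vanishes for all $y$. Taking $y=x$ gives $\zeta_2=0$ by Lemma 5.1. Invertibility of $\Psi$ then gives $\zeta_1=0$. Thus $\|\zeta^*\Xi(1)\mathsf E_{t_*}\|_2\ge c|\zeta|$ for all $\zeta$.

Theorem 4.1 gives $\mathbb E\hat U(t)\to\mathsf E_t$ locally uniformly on $(0,T)$. If $I$ is close enough to $t_*$, Jensen's inequality and Lemma 3.1 therefore yield

$$
\|\zeta^*\hat U(t)\|_2\ge\big\|\zeta^*U_{\hat F^\epsilon}(t,t-\epsilon)\,\mathbb E\hat U(t-\epsilon)\big\|_2\ge c|\zeta|,\qquad t\in I.\tag{6.1}
$$

Next we count the windows that are not good. Put $\mathcal D=U-\hat U$ and $\mathcal U=FU-\hat F^\epsilon\hat U$. By (2.2),

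$$
\mathbb E\int_0^T(|\mathcal D|^2+|\mathcal U|^2)\,dt\le M\delta.
$$

Consider a window that contributes at most $\eta\epsilon$ to this integral. The columns of $\mathcal D$ solve the equations in (1.1), with the columns of $\mathcal U$ as controls. Their increments within the window therefore have second moment at most $M\eta$. Some point of the window has $\|\mathcal D\|_2^2\le\eta/\ell$, so $\|\mathcal D\|_2^2\le M\eta$ throughout it.

For small $\eta$, the lower bound (6.1) thus holds for $U$ on this window, with a smaller constant. Since $(F-\hat F^\epsilon)U=\mathcal U-\hat F^\epsilon\mathcal D$, it follows that

$$
\epsilon^{-1}\int_{t_i}^{t_{i+1}}|F-\hat F^\epsilon|^2dt\le M\eta.
$$

Fixing $\eta$ small makes every such window good. Hence at most $M\delta/\epsilon$ windows are not good.

To prove (1), note that for small $\delta$ and $\epsilon$ there is a run of $j$ consecutive good windows with $j\ge c/(\delta+\epsilon)$ and $j>j_0$. By (G2) and (G1), at the start of the last window of the run,

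$$
\|\phi(X)\|_p\ge c_12^{j-1-j_0}.
$$

Now (G3) gives the stated bound.

To prove (2), put $a_i=\|\phi(X(t_i))\|_p$. The moment bound and BDG give $\sup_t\|X_1(t)\|_p\le M$. Since the gain is bounded, on every window

$$
\|X(t_{i+1})\|_p\ge\big\|\mathbb E[X(t_{i+1})\mid\mathcal F_{t_i}]\big\|_p\ge c\|X(t_i)\|_p.
$$

By Lemma 5.2-(3), there are $\kappa\in(0,1)$ and $M_1$ such that $a_{i+1}\ge\kappa a_i$ whenever $a_i\ge M_1$. On good windows, $a_{i+1}\ge2a_i$.

Choose an integer $j_1>j_0$ such that

$$
(\kappa/2)^{1/j_1}\ge2^{-1/2},\qquad c_12^{(j_1-1)/2-j_0}\ge M_1.
$$

Let $b(i)$ count the windows among the first $i$ that are not good. As in Pliss's lemma, let $i_0$ maximise $b(i)-i/j_1$ over $0\le i\le N$. For small $\delta$ we have $i_0\le j_1b(N)\le N/2$.

Among any $j$ consecutive windows starting from $i_0$, at most $j/j_1$ are not good. In particular, the first $j_1-1$ are good. Starting from (G2), induction gives

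$$
a_{i_0+j}\ge c_12^{j-j_0}(\kappa/2)^{b(i_0+j)-b(i_0)}\ge c_12^{j/2-j_0},\qquad j_0\le j\le N-i_0.
$$

Some good window has index at least $i_0+N/4-1$. Applying (G3) there gives $\mathbb E[\mathcal J^\epsilon(x;F)^{p/2}]\ge e^{c/\epsilon}$, which exceeds $K$ for small $\epsilon$. Hence $\delta$ cannot be small. ∎

## 7. Switching control and estimation of the least regret

Define

$$
\mathcal E^\epsilon(K)=\inf\big\{\mathcal R^\epsilon(x;u):\ u\text{ admissible},\ \mathbb E[\mathcal J^\epsilon(x;u)^{p/2}]\le K\big\},\qquad\inf\emptyset=\infty .
$$

Let $\mathcal N(t)=|\hat X(t)|_\epsilon^2+\int_0^t|\hat X|^2$. For a level $z>|x|^2$, put

$$
\sigma=\inf\{t:\mathcal N(t)\ge z\}\wedge T,\qquad
u^z(t)=\begin{cases}\hat F^\epsilon(t)X(t),&t<\sigma,\\ SX_2(t),&t\ge\sigma.\end{cases}
$$

This control follows the optimal feedback until $\mathcal N$ reaches $z$, and then switches permanently to the gain $S$.

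**Lemma 7.1.** *Suppose that Assumption 2.3-(1),(3) holds. There is $K_0\ge1$ with the following property. For each $\beta\in(2,\alpha)$, all small $\epsilon$ and every $K\ge K_0$, some level $z$ satisfies*

$$
\mathbb E\big[\mathcal J^\epsilon(x;u^z)^{p/2}\big]\le K,\qquad\mathcal R^\epsilon(x;u^z)\le Mw^{\frac{\beta-2}{p-\beta}},\qquad w:=\frac{\epsilon^{p/2-1}}K.
$$

*The constant $M$ does not depend on $K$. The level and the constants can be chosen uniformly for $x$ in a bounded set.*

*Proof.* Write $z=\epsilon L^2$, so that $|\hat X_2|\le L$ before time $\sigma$. Lemma 3.2 gives $\sup_t\|\hat X_2(t)\|_\beta\le M$. By Lemma 3.3, for every $m\ge p$,

$$
\mathbb E\,\mathcal N(\sigma)^{m/2}\le M_m+M_{m,\beta}\,\epsilon^{m/2-1}L^{m-\beta}.\tag{7.1}
$$

The cost incurred before $\sigma$ is at most $M\mathcal N(\sigma)$. Let $\mathcal J'$ be the cost incurred afterwards. The strong Markov property and Corollary 3.4 for the gain $(0,S)$ give

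$$
\mathbb E[\mathcal J'^{\,r/2}\mid\mathcal F_\sigma]\le M\mathcal N(\sigma)^{r/2}\mathbf 1_{\{\sigma<T\}},\qquad r=2,p.
$$

Taking $m=p$ in (7.1), we get

$$
\mathbb E\big[\mathcal J^\epsilon(x;u^z)^{p/2}\big]\le K_0/2+M_\beta\,\epsilon^{p/2-1}L^{p-\beta},
$$

with $K_0\ge1$ independent of $\beta$. Choose $L=(2M_\beta w)^{-1/(p-\beta)}$, so that the right side is at most $K$. Since $\epsilon\ge w^{2/(p-2)}$, we have

$$
z\ge cw^{-\nu},\qquad\nu=\frac2{p-\beta}-\frac2{p-2}>0.\tag{7.2}
$$

In particular $z>|x|^2$ for small $\epsilon$, uniformly in $K$.

The controls $u^z$ and $\hat u$ agree before $\sigma$, and $\mathcal N(\sigma)=z$ on $\{\sigma<T\}$. By Markov's inequality and (7.1),

$$
\mathcal R^\epsilon(x;u^z)\le\mathbb E\mathcal J'\le Mz\,\mathbb P(\sigma<T)\le Mz^{1-m/2}+ML^{2-\beta}.
$$

The last term has the required size. By (7.2), so does the preceding term once $m$ is large. ∎

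We can now prove the main result.

**Theorem 7.2.** *Suppose that Assumptions 2.1 and 2.3 hold, and put $K_*=\mathbb E\bar{\mathcal J}^{p/2}$.*

1. *If $K<K_*$, then $\liminf_{\epsilon\to0}\mathcal E^\epsilon(K)>0$.*
2. *If $\liminf_{\epsilon\to0}K_\epsilon>K_*$ and $\epsilon\log K_\epsilon\to0$, then*
$$
\lim_{\epsilon\to0}\frac{\log\mathcal E^\epsilon(K_\epsilon)}{\log(\epsilon^{p/2-1}/K_\epsilon)}=\frac{\alpha-2}{p-\alpha}.
$$
*This exponent is attained by feasible controls of the form $u^z$.*

*Proof.* By (2.3) and Theorem 4.1, the realised costs of any sequence of controls with vanishing regret converge in law to $\bar{\mathcal J}$. Fatou's lemma proves (1).

For (2), put $w=\epsilon^{p/2-1}/K_\epsilon$, which tends to zero. We begin with the upper bound. Along values of $\epsilon$ for which $K_\epsilon\ge K_0$, apply Lemma 7.1 and let $\beta\uparrow\alpha$.

Along the remaining values, $w$ is comparable to $\epsilon^{p/2-1}$. The gain $S$ is also $L^{p'}$-stabilising for all $p'>p$ close to $p$. Lemma 7.1 with exponent $p'$ gives switching controls whose costs have bounded moments of order $p'/2$, and whose regret is at most

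$$
M\epsilon^{(p'/2-1)(\beta-2)/(p'-\beta)}.
$$

These costs converge in law to $\bar{\mathcal J}$. By uniform integrability, their moments of order $p/2$ tend to $K_*$. The controls are therefore feasible for small $\epsilon$. Let $p'\downarrow p$ and $\beta\uparrow\alpha$.

For the lower bound, let $u$ be any feasible control, with realised cost $\mathcal J$ and regret $\mathcal R$. Pathwise, either $\hat{\mathcal J}^\epsilon<4\mathcal J$, or

$$
\hat{\mathcal J}^\epsilon\le4\Big(\sqrt{\hat{\mathcal J}^\epsilon}-\sqrt{\mathcal J}\Big)^2.
$$

Hence, by (2.3), for every $z>0$,

$$
\mathbb E[\hat{\mathcal J}^\epsilon;\hat{\mathcal J}^\epsilon>z]\le4\mathcal R+4\mathbb E[\mathcal J;\mathcal J>z/4]\le4\mathcal R+2^pK_\epsilon z^{1-p/2}.
$$

Take $\beta\in(\alpha,p)$ and $z=\epsilon L^2$. Then (5.3) gives

$$
4\mathcal R\ge cL^{2-\beta}-2^pw^{-1}L^{2-p}.
$$

Choose $L^{p-\beta}=2^{p+1}/(cw)$. This value lies in the range allowed in (5.3) for small $\epsilon$, because $w\to0$ and $\epsilon\log K_\epsilon\to0$. We obtain $\mathcal R\ge c\,w^{(\beta-2)/(p-\beta)}$. Let $\beta\downarrow\alpha$. ∎

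**Corollary 7.3.** *If $\alpha>4$, then $\operatorname{Var}\hat{\mathcal J}^\epsilon\to\operatorname{Var}\bar{\mathcal J}$. If Assumption 2.3 holds with $p=4$, then $\operatorname{Var}\hat{\mathcal J}^\epsilon\ge e^{c/\epsilon}$ for small $\epsilon$, and for every $v>\operatorname{Var}\bar{\mathcal J}$,*

$$
\inf\big\{\mathcal R^\epsilon(x;u):\operatorname{Var}\mathcal J^\epsilon(x;u)\le v\big\}=\epsilon^{\frac{\alpha-2}{4-\alpha}+o(1)}.
$$

*Proof.* The first two claims follow from Theorems 4.1 and 5.3, since $V^\epsilon(x)\to\mathbb E\bar{\mathcal J}$.

A control with regret at most $1$ and cost variance at most $v$ has a cost with bounded second moment. Theorem 7.2 therefore gives the lower bound.

For the upper bound, choose $K$ with $K_*<K<v+(\mathbb E\bar{\mathcal J})^2$. Any control with $\mathbb E\mathcal J^2\le K$ has variance at most $K-V^\epsilon(x)^2$, which is less than $v$ for small $\epsilon$. Apply Theorem 7.2 again. ∎

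In the examples below, $n_1=n_2=k=1$ and $x_1\ne0$. A scalar $L^2$-stable pair $[a,b]$ with $b\neq0$ has tail index $1-2a/b^2$.

**Example 7.4 (a critical horizon).** Let $Q=I$, $R=1$ and

$$
dX_1=X_2\,dW,\qquad dX_2=\tfrac1\epsilon(-X_2+5u)\,dt+\tfrac1{\sqrt\epsilon}(X_1+2u)\,dW .
$$

Since $C_{22}=0$, every moment of the uncontrolled cost is bounded in $\epsilon$, by Corollary 3.4. With $h=\bar P_{22}$ and $\kappa=-\bar F_2=5h/(1+4h)$, system (2.1) gives

$$
1+\bar P_{11}=2h+\frac{25h^2}{1+4h},\qquad\bar F_1=-\frac{2h}{1+29h},\qquad-\frac{d\bar P_{11}}{dt}=1+h-(1+4h)\bar F_1^2\ge1 .
$$

Moreover,

$$
G=1+\frac{2\bar F_1}{1+5\kappa}>0,\qquad\alpha(t)=1+\frac{1+5\kappa}{2\kappa^2}.
$$

Thus $\alpha(t)$ is a decreasing function of $\bar P_{11}(t)$, and it equals $4$ when $\bar P_{11}(t)=6$. Let $T_c\le6$ be the horizon for which $\bar P_{11}(0)=6$.

For $T<T_c$, the variance of the optimal cost converges. For $T>T_c$, it is exponentially large, and Corollary 7.3 and both parts of Theorem 6.1 apply. This transition comes from the dependence of the fast Riccati equation on $\bar P_{11}$, which is the coupling identified in [5].

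**Example 7.5 (every exponent occurs).** Let $a>1/2$, $h>0$, $R=1$, $Q=\operatorname{diag}\big(1,\,2ah-h/(1+h)\big)$ and

$$
dX_1=0,\qquad dX_2=-\tfrac a\epsilon X_2\,dt+\tfrac1{\sqrt\epsilon}(X_1+X_2+u)\,dW.
$$

Then $\bar P_{22}=h$, $\mathsf C_{22}=G=1/(1+h)$ and $\alpha=1+2a(1+h)^2$. Assumption 2.3 holds for every $p>\alpha$, with $S=-1$. As $a$ and $h$ vary, $\alpha$ takes every value in $(2,\infty)$. Hence the exponent in Corollary 7.3 takes every positive value.

## References

[1] L. Arnold. A formula connecting sample and moment stability of linear stochastic systems. *SIAM J. Appl. Math.*, 44, 1984.

[2] M. Chertkov. Universality and control of fat tails. arXiv:2303.09635, 2023.

[3] J. Ding, Y. Peres, G. Ranade, and A. Zhai. When multiplicative noise stymies control. arXiv:1612.03239, 2016.

[4] V. Dragan, H. Mukaidani, and P. Shi. The linear quadratic regulator problem for a class of controlled systems modeled by singularly perturbed Itô differential equations. *SIAM J. Control Optim.*, 50:448–470, 2012.

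[5] B. Goldys, G. Tessitore, J. Yang, and Z. Zhou. Multiscale linear-quadratic stochastic optimal control with multiplicative noise. arXiv preprint, November 2020.

[6] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.*, 131, 1973.

[7] R. Z. Khasminskii. On the principle of averaging for Itô's stochastic differential equations. *Kybernetika*, 4, 1968.

[8] M. E. J. Newman, M. Girvan, and J. D. Farmer. Optimal design, robustness, and risk aversion. *Phys. Rev. Lett.*, 89, 2002.

[9] Z. Pan and T. Başar. Model simplification and optimal control of stochastic singularly perturbed systems under exponentiated quadratic cost. *SIAM J. Control Optim.*, 34, 1996.

[10] M. K. Sain. Control of linear systems according to the minimal variance criterion: a new approach to the disturbance problem. *IEEE Trans. Automat. Control*, 11, 1966.

[11] R. S. Smith and B. Bamieh. Stochasticity in feedback loops: great expectations and guaranteed ruin. arXiv:1912.08267, 2019.

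[12] W. F. Thompson, R. A. Kuske, and A. H. Monahan. Reduced α-stable dynamics for multiple time scale systems forced with correlated additive and multiplicative Gaussian white noise. arXiv:1705.08233, 2017.

[13] A. Tsiamis, D. S. Kalogerias, L. F. O. Chamon, A. Ribeiro, and G. J. Pappas. Risk-constrained linear-quadratic regulators. arXiv:2004.04685, 2020.
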